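\documentclass[11pt,draftclsnofoot,onecolumn,journal]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cF}{\mathcal{F}}

\title{Distance Growth Versus Iterative Decoding Threshold for Multiple
Concatenated Codes on Symmetric Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ensembles of binary linear constituent codes joined by any number of uniform
interleavers are considered, with puncturing allowed. Let $R$ be the design
rate, and let $\hat\rho>0$ be the minimum distance growth rate coefficient given
by the ensemble average weight spectrum. It is shown that, if density evolution
for belief propagation succeeds on a binary-input memoryless symmetric channel
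with capacity $C$ and Bhattacharyya parameter $B$, then
$R+\min\{\hat\rho,\rho_W\}\log_2(1/B)\le C$, where $\rho_W=CB\ln 2/(1-B)$.
A construction shows that, for small gaps $\epsilon=C-R$, this determines the
best possible coefficient within a factor of two on every such channel. The true
minimum distance of individual codes is then addressed. Every locally tree-like
sequence of sparse graph codes built from repetition codes, parity checks, and
accumulators on which belief propagation succeeds at gap $\epsilon$ has relative
distance $O(\sqrt{\epsilon}\,\log(1/\epsilon))$, with a constant that depends
only on the channel. A weaker polynomial bound holds for constituents of bounded
trellis complexity.
\end{abstract}

\begin{IEEEkeywords}
Multiple concatenation, uniform interleaver, minimum distance growth rate
coefficient, belief propagation threshold, Gilbert-Varshamov bound
\end{IEEEkeywords}

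\section{Introduction}

Turbo-like codes are usually judged by two numbers: the threshold of iterative
decoding and the rate at which the minimum distance grows with block length.
Repeat-accumulate codes \cite{DJM} have good thresholds but sublinear distance.
A second accumulator makes the distance linear \cite{BMS}. Kliewer, Zigangirov,
Koller, and Costello \cite{KZKC} computed the growth rate coefficients of repeat
multiple accumulate (RMA) codes and found that a third accumulator, or random
puncturing, brings them very close to the Gilbert-Varshamov bound (GVB); see
also \cite{PS,RF}. The thresholds of these codes, however, are far from capacity.
The paper \cite{KZKC} ends by proposing a search for related ensembles, with
other constituents or hybrid structures, that do well in both respects. Such
searches have repeatedly found that one number improves at the expense of the
other \cite{GR,Tuned}. In this paper we ask how much of this loss is unavoidable.

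For low-density parity-check (LDPC) codes, the classical explanation is that the
standard capacity-achieving degree distributions have too many variables of
degree two to permit linear distance \cite{DRU}. Rate bounds for LDPC ensembles
with linear distance and a fixed check degree distribution are given in
\cite{PF}, and the degree-two condition is extended to other graph codes in
\cite{AT}. This explanation is incomplete. Spatially coupled ensembles approach
capacity without variables of degree two \cite{KRU}, and so do the recent
uncoupled ensembles of Mergen and of Kudekar and Urbanke (see \cite{KU}). Other
converse results limit the density of the graph \cite{SU,KU} or the number of
iterations \cite{SW}, but not the distance.

In the following we prove a bound that does not depend on the architecture. Let
$W$ be a binary-input memoryless symmetric (BMS) channel with capacity $0<C<1$
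and Bhattacharyya parameter $B$. The main result is that a uniformly interleaved
ensemble of design rate $C-\epsilon$ on which belief propagation (BP) succeeds
satisfies
\[
 \hat\rho\le\frac{\epsilon}{\log_2(1/B)},
\]
provided that $\epsilon>0$ is below an explicit constant of the channel. Here
$\hat\rho$ is the coefficient obtained from the average weight spectrum, as in
\cite{KZKC}, and success is meant in the sense of density evolution. The result
covers serial, parallel, and hybrid concatenations, with or without puncturing,
as well as irregular, protograph-based, generalized, and spatially coupled LDPC
ensembles. It is tight within a factor of two on every BMS channel. It also has
numerical consequences: at rate $1/2$, an ensemble with $\hat\rho\ge0.11$ cannot
be decoded by BP at erasure probability $0.32$.

The coefficient $\hat\rho$ describes an average, and a particular code may have
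a larger distance. We therefore prove a second, weaker bound on the true minimum
distance of every sparse and locally tree-like sequence of codes, whether random
or designed. For codes made of repetition codes, parity checks, and
accumulators, it does not depend on the degrees, the number of stages, or the
amount of puncturing.

Both proofs compare the transmitted word with a second sample from a posterior
distribution. The entropy accounting is related to the area and potential
arguments of \cite{MMU,KYMP,KU}, and to the chain rule arguments used for
interactive protocols \cite{Mau}. Replacing edges by independent messages is the
idea behind the interpolation method \cite{Mon}. The additional difficulty here
is that the two ends of an edge need not be equally uncertain, so that a state
of the decoder does not directly describe a set of codewords. We overcome this
by a fixed point argument for ensembles, and by a choice of edges for individual
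codes.

Section~II defines the ensembles and their weight spectrum. The upper bound on
$\hat\rho$ is derived in Section~III, and Section~IV constructs ensembles that
come within a factor of two. Individual codes are treated in Section~V.
Section~VI lists what remains open.

\section{Ensemble average weight spectrum for multiple concatenated codes}

Logarithms are to base two, and $h$ is the binary entropy function. An ensemble
is specified by a linear \emph{base code} $\cC\subseteq\F^I$, usually the direct
sum of the constituent codes, and a partition
\[
 I=I_0\cup\bigcup_e\,(I_e^+\cup I_e^-),\qquad |I_0|=N_0,\quad
 |I_e^+|=|I_e^-|=m_e .
\]
The coordinates in $I_0$ are transmitted, and the others are called
\emph{sockets}. We take $n$ copies of $\cC$. Interleaver $e$ is a uniformly
random matching between the $nm_e$ sockets that come from $I_e^+$ and those that
come from $I_e^-$. Different interleavers are independent.

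An element of $\cC^n$ is a \emph{configuration}, and it is \emph{valid} if
matched sockets agree. Its \emph{weight} is the number of ones among its
$N=nN_0$ transmitted coordinates. The design rate is
\begin{equation}
 R=\frac1{N_0}\Big(\dim\cC-\sum_e m_e\Big).
\end{equation}
For a network of encoders, $RN$ is the number of information bits. Random
puncturing is represented by one more interleaver, only some of whose outputs
are transmitted. Long convolutional constituents are reduced to this model in
Corollary~\ref{cor:conv}.

Let $A_{d\le w}$ be the number of nonzero valid configurations of weight at most
$w$. We define the \emph{growth rate coefficient} as
\begin{equation}
 \hat\rho=\sup\Big\{\rho\ge0:\ \limsup_{N\to\infty}\frac1N\log
 E(A_{d\le\rho N})\le0\Big\},
\end{equation}
with $\sup\emptyset=0$. Every coefficient certified by showing that
$E(A_{d\le\rho N})\to0$ is at most $\hat\rho$.

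The BP decoder computes exact extrinsic posteriors in each copy of $\cC$ and
exchanges them through the interleavers. We say that BP \emph{succeeds} on $W$
if the average error probability of the transmitted bits tends to zero when
first $N$ and then the number of iterations tend to infinity. This is the usual
density evolution criterion \cite{RU}.

\begin{lemma}\label{lem:type}
Let $V$ be a random word of $\cC$. Suppose that its expected fraction of ones is
$\rho$ on $I_0$ and, for each $e$, has the same value $\tau_e$ on $I_e^+$ and on
$I_e^-$. If
\[
 F(V)\triangleq H(V)-\sum_e m_e\,h(\tau_e)>0,
\]
then $\hat\rho\le\rho$.
\end{lemma}

\begin{proof}
The distributions with equal fractions on both sides of every interleaver form a
rational polytope. By continuity we may therefore assume that the distribution
of $V$ is rational. For infinitely many $n$ there are $2^{nH(V)-O(\log n)}$
configurations with this empirical distribution. Each has weight $\rho N$ and is
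valid with probability
\[
 \prod_e\binom{nm_e}{\tau_enm_e}^{-1}\ge2^{-n\sum_em_eh(\tau_e)} .
\]
Hence $E(A_{d\le\rho N})$ grows exponentially along these $n$.
\end{proof}

\section{Upper bound on the growth rate coefficient}
\label{sec:upper}

We now construct a word $V$ for Lemma~\ref{lem:type} from the decoder. Until the
proof of Theorem~\ref{th:main}, the output alphabet of $W$ is assumed to be
finite. For $0\le\alpha\le1$, let $W_\alpha$ be $W$ followed by an erasure with
probability $\alpha$. Its parameters are
\begin{equation}
 C_\alpha=(1-\alpha)C,\qquad B_\alpha=B+\alpha(1-B).
\end{equation}

We first describe density evolution as an experiment on one copy of the base
code. Let $X$ be uniform on $\F^I$, let $Y$ be the output of $W_\alpha$ on the
coordinates $I_0$, and put $K=(X+\cC,\,Y)$. Thus the coset of $X$ is known.

There are $2T$ steps. At odd steps the sockets of the sets $I_e^+$ send and
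those of the sets $I_e^-$ receive, and at even steps the roles are reversed. The
message sent by socket $i$ consists of $i$, $K$, and everything received so far
at the sockets other than $i$. The sequence $M_i$ received at socket $i$ is
generated from $X_i$, independently for different sockets. Its conditional law
is that of the sequence sent by a uniformly chosen socket $j$ on the opposite
side of the same interleaver, given $X_j$. This defines all laws by induction on
the step. With $M=(M_i)_i$, the data $(K,M)$ contain the computation trees of
$T$ iterations. By channel symmetry, the optimal estimate of a transmitted bit
from $(K,M)$ is therefore at least as good as that of BP.

Let the \emph{transcript} $\Pi_i=(\Pi_i^1,\dots,\Pi_i^{2T})$ list the messages
sent or received at socket $i$, in order of time. It takes values in a finite
set that does not depend on $\alpha$. Let $j$ be uniform on $I_e^+$, or uniform
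on $I_e^-$. Given $X_j$, the odd and even entries of $\Pi_j$ are independent,
since the messages sent by a socket do not involve those that it receives. It
follows that
\begin{equation}\label{eq:same}
 (X_j,\Pi_j)\ \text{has the same law on both sides of interleaver } e .
\end{equation}

The two sides may nevertheless differ in what they know about $X_j$ beyond the
transcript. We compensate for this by helping one side. For each interleaver $e$
and each transcript value $\pi$, choose $\xi_{e,\pi}\in[-1,1]$. Independently
for each $i\in I_e^\pm$, let
\[
 S_i=\begin{cases}X_i&\text{with probability }\max\{\pm\xi_{e,\Pi_i},0\},\\
 *&\text{otherwise.}\end{cases}
\]
For any given transcript, at most one side is helped.

Put $Z=(M,(S_i)_i)$. Let $X'$ be a conditionally independent copy of $X$ given
$(K,Z)$, and define
\[
 V=X+X'\in\cC .
\]
Let $\rho$ be the expected fraction of ones of $V$ on $I_0$, and put
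\[
 D^\pm_{e,\pi}=\frac1{m_e}\sum_{i\in I_e^\pm}\Pr(\Pi_i=\pi,\ V_i=1).
\]
We call $(\alpha,\xi)$ \emph{balanced} if $D^+_{e,\pi}=D^-_{e,\pi}$ for all $e$
and $\pi$. In that case $V$ has equal fractions of ones on both sides of every
interleaver.

\begin{lemma}\label{lem:balance}
Suppose that, for $\alpha=0$, the transmitted bits can be estimated from $(K,M)$
with average error probability less than $\rho_0/2$. Then there is a balanced
pair $(\alpha,\xi)$ such that either $\rho=\rho_0$, or $\alpha=1$ and
$\rho\le\rho_0$.
\end{lemma}

\begin{proof}
Writing $o$ for a value of $(K,Z)$, the joint probabilities of $(o,X,X')$ are
$P(o,x)P(o,x')/P(o)$. They are bounded by $P(o)$, and so they are continuous in
$(\alpha,\xi)$ even where $P(o)=0$. Consider the map
\[
 \alpha\mapsto\alpha+\rho_0-\rho,\qquad
 \xi_{e,\pi}\mapsto\xi_{e,\pi}+D^+_{e,\pi}-D^-_{e,\pi},
\]
with the results clipped to $[0,1]$ and $[-1,1]$, respectively. By Brouwer's
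theorem it has a fixed point.

At this point, $|\xi_{e,\pi}|<1$ implies $D^+_{e,\pi}=D^-_{e,\pi}$. If
$\xi_{e,\pi}=1$, then $D^+_{e,\pi}\ge D^-_{e,\pi}$. The bit is then revealed on
the $+$ side, so $D^+_{e,\pi}=0$ and equality holds again. The case
$\xi_{e,\pi}=-1$ is symmetric. Thus the pair is balanced.

Two conditionally independent samples of a bit differ with probability at most
twice the optimal error probability. Hence $\alpha=0$ would give $\rho<\rho_0$,
which is impossible at a fixed point. The cases $0<\alpha<1$ and $\alpha=1$ give
the two stated alternatives.
\end{proof}

The next lemma shows that the help costs nothing in the exponent, no matter how
much of it is given.

\begin{lemma}\label{lem:exp}
For every balanced pair,
\[
 \frac{F(V)}{N_0}\ge R-C_\alpha+\rho\log\frac1{B_\alpha}.
\]
\end{lemma}

\begin{proof}
Given the transcript, the two bits at a socket are exchangeable. Their joint law
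is thus determined by their common marginal and their probability of
disagreement. By \eqref{eq:same} and balance, the triple $(\Pi_j,X_j,X_j')$ has
the same law on both sides of interleaver $e$.

Let $(\Pi_e,X_e,X'_e)$ have this law. Adjoin a variable $S_e$ with the
conditional law that $S_j$ has on the side that is helped for the transcript
$\Pi_e$, with $S_e=*$ if neither side is helped. Put $Q_e=(\Pi_e,S_e)$. The
pairs $(Q_e,X_e)$ and $(Q_e,X_e')$ have the same law. We claim that
\begin{align}
 H(Z|K,X)&=\sum_em_eH(Q_e|X_e),\label{eq:c1}\\
 H(Z|K)&\le\sum_em_eH(Q_e),\label{eq:c2}\\
 H(Z|K,X,X')&\le\sum_em_eH(Q_e|X_e,X'_e).\label{eq:c3}
\end{align}

For \eqref{eq:c1}, the sequences $M_i$ are independent given $(K,X)$. The two
sides of interleaver $e$ contribute the conditional entropies of the odd and the
even entries of $\Pi_e$, for a total of $m_eH(\Pi_e|X_e)$. The variables $S_i$
then contribute $m_eH(S_e|\Pi_e,X_e)$, because for each transcript they are
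constant on one side.

For \eqref{eq:c2}, apply the chain rule to the received messages in order of
time. When socket $i$ receives $\Pi_i^t$, the earlier entries $\Pi_i^{<t}$ are
functions of $K$ and of the earlier messages. The term for this socket is
therefore at most $H(\Pi_i^t|\Pi_i^{<t})$. By concavity, the receiving side of
interleaver $e$ contributes at most $m_eH(\Pi_e^t|\Pi_e^{<t})$. Exactly one side
receives at each step, so the total is at most $m_eH(\Pi_e)$. In the same way,
the variables $S_i$ contribute at most $m_eH(S_e|\Pi_e)$. Inequality
\eqref{eq:c3} follows from the same argument, with $(X_i,X_i')$ kept in the
conditioning at socket $i$.

Any three discrete random variables satisfy
\[
 I(U;U')-I(U;U'|Q)=H(Q)-H(Q|U)-H(Q|U')+H(Q|U,U').
\]
We apply this identity to $(X,X',Z)$ conditionally on $K$, and to each triple
$(X_e,X_e',Q_e)$. Since $I(X;X'|K,Z)=0$, \eqref{eq:c1}--\eqref{eq:c3} give
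\begin{equation}\label{eq:key}
 I(X;X'|K)\le\sum_em_eI(X_e;X'_e)=\sum_em_e\big(1-h(\tau_e)\big),
\end{equation}
where we used that $X_e$ and $X_e'$ are uniform bits.

It remains to bound the left side from below. First,
\begin{equation}\label{eq:l1}
 H(X'|K)=H(X|K)\ge\dim\cC-N_0C_\alpha .
\end{equation}
Second, since the channel is memoryless,
\begin{equation}\label{eq:l2}
 H(X'|X,K)=H(V|X)-I(V;Y|X)\le H(V)-\sum_{i\in I_0}I(V_i;Y_i|X_i).
\end{equation}
By exchangeability, the events $(X_i,X_i')=(0,1)$ and $(X_i,X_i')=(1,0)$ have
equal probability and give $Y_i$ the same conditional law $P$. Keeping only
these two events and applying Jensen's inequality, we obtain
\begin{equation}\label{eq:l3}
 I(V_i;Y_i|X_i)\ge\Pr(V_i=1)\sum_yP(y)
 \log\frac{P(y)}{\sqrt{W_\alpha(y|0)W_\alpha(y|1)}}
 \ge\Pr(V_i=1)\log\frac1{B_\alpha}.
\end{equation}
Inserting \eqref{eq:l1}--\eqref{eq:l3} into \eqref{eq:key} proves the lemma.
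\end{proof}

The three lemmas together give the main result.

\begin{theorem}\label{th:main}
Let $W$ be a BMS channel with $0<C<1$, and put $\rho_W=CB\ln2/(1-B)$. If BP
succeeds on $W$ for an ensemble with design rate $R$ and growth rate coefficient
$\hat\rho>0$, then
\begin{equation}\label{eq:main}
 R+\min\{\hat\rho,\rho_W\}\,\log\frac1B\le C .
\end{equation}
\end{theorem}

\begin{proof}
Otherwise there is a number $0<\rho_0<\hat\rho$ with
\begin{equation}\label{eq:strict}
 \rho_0<\rho_W\qquad\text{and}\qquad R-C+\rho_0\log(1/B)>0 .
\end{equation}
Choose $T$ so that the error probability after $T$ iterations is less than
$\rho_0/2$. Along increasingly fine symmetric quantizations of the channel
output, $C$, $B$, and the optimal error probability on each finite computation
tree converge to their unquantized values. We may therefore assume that the
output alphabet is finite.

The function $g(\alpha)=R-C_\alpha+\rho_0\log(1/B_\alpha)$ has derivative at
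least $C-\rho_0(1-B)/(B\ln2)$. By \eqref{eq:strict}, $g$ is increasing and
positive on $[0,1]$.

Take the balanced pair of Lemma~\ref{lem:balance}. In both alternatives,
Lemma~\ref{lem:exp} gives $F(V)\ge N_0\,g(\alpha)>0$; in the second alternative
this uses $B_1=1$. Lemma~\ref{lem:type} now gives $\hat\rho\le\rho\le\rho_0$, a
contradiction.
\end{proof}

For convolutional constituents, we define success as usual with finite decoding
windows, whose length tends to infinity after the block length does.

\begin{corollary}\label{cor:conv}
Theorem~\ref{th:main} also holds when some constituents are fixed convolutional
encoders whose lengths grow in proportion to $N$. In particular, it holds for
punctured RMA codes and for their hybrid and higher-memory variants.
\end{corollary}

\begin{proof}
Force every encoder state to zero after each $\ell$ trellis sections. This gives
an ensemble of the form in Section~II, with design rate at least $R-O(1/\ell)$.
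Its valid configurations are among the original ones, so its growth rate
coefficient is at least $\hat\rho$. Knowledge of states cannot increase the
optimal error probability on a computation tree, so BP still succeeds. Apply
Theorem~\ref{th:main} and let $\ell\to\infty$.
\end{proof}

As an example, let $R=1/2$ and $\hat\rho\ge0.11$, which is essentially the GVB.
Then \eqref{eq:main} fails on the erasure channel with erasure probability
$0.32$, and on the binary symmetric channel with crossover probability $0.081$.
The Shannon limits are $0.5$ and $0.110$, respectively. No choice of
constituents or concatenation structure recovers these losses.

\section{Ensembles within a factor of two of the upper bound}

We now show that a growth rate coefficient proportional to the gap can be
achieved. The construction intersects a direct sum of good block codes with a
high-rate Gallager code \cite{Gal}. The weight spectrum calculation is of the
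kind used by Thommesen \cite{Tho}.

\begin{theorem}\label{th:ach}
Let $W$ be a BMS channel with $0<\epsilon<C<1$, and put $z=2^{1-C}-1$. For every
$0<\delta<\epsilon/\log(1/z)$ there is an ensemble with design rate at least
$C-\epsilon$ on which BP succeeds and for which $E(A_{d\le\delta N})\to0$.
\end{theorem}

\begin{proof}
Since $z\le4^{-C}$, we have $\delta<1/2$. Choose a rational number $a$ with
$\delta\log(1/z)<a<\epsilon$, and put $\varphi(\rho)=1-\log(1+e^{-2r\rho})$.
Choose the integer $r$ so that $\ell=ar$ is an integer, $\ell\ge3$, and
$a\varphi(\delta)>\delta\log(1/z)$. Since $\varphi$ is concave and
$\varphi(0)=0$, there is a $c>0$ such that
\begin{equation}\label{eq:phi}
 a\varphi(\rho)\ge\rho\log(1/z)+c\rho,\qquad0\le\rho\le\delta .
\end{equation}

Consider a code of length $b$, a multiple of $r$, defined by
$\lfloor(1-C+\epsilon-a)b\rfloor$ uniformly random parity checks. As
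$b\to\infty$, its expected block error probability on $W$ tends to zero. So does
the expectation of $\sum_{v\ne0}z^{|v|}$ over its codewords, because
$1+z=2^{1-C}$. For large $b$ we can thus fix an inner code of rate at least
$C-\epsilon+a$, with arbitrarily small error probability and with
$\sum_vz^{|v|}\le2$.

The transmitted word consists of $N/b$ inner codewords. It is also copied into
$\ell$ independent interleavers, each followed by $N/r$ disjoint parity checks of
length $r$. The design rate is at least $C-\epsilon$.

These checks alone form Gallager's ensemble. Since $\ell\ge3$, there is a
$\rho_1>0$, independent of $b$, such that the expected number of nonzero words
of weight at most $\rho_1N$ satisfying them tends to zero \cite{Gal}.

Now let $\rho_1\le\rho\le\delta$. At most $z^{-\rho N}2^{N/b}$ words of weight
$\rho N$ consist of inner codewords. A word of independent Bernoulli$(\rho)$
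bits has weight exactly $\rho N$ with probability at least $1/(N+1)$. Hence a
fixed word of this weight satisfies all checks with probability at most
\[
 (N+1)^\ell\Big(\frac{1+(1-2\rho)^r}2\Big)^{aN}\le(N+1)^\ell\,2^{-a\varphi(\rho)N}.
\]
By \eqref{eq:phi}, these weights contribute an exponentially small amount once
$1/b<c\rho_1$.

Finally, let $B'$ bound the Bhattacharyya parameter of every bit, given the
channel outputs of its inner block. Let $x_t$ be the largest Bhattacharyya
parameter of a message leaving an inner code in iteration $t$. Ignoring the
messages that arrive at the other bits of the block gives $x_1\le B'$ and
$x_{t+1}\le B'((r-1)x_t)^{\ell-1}$. For large $b$, the number $B'$ is small
enough that $x_t\to0$.
\end{proof}

\begin{corollary}
Let $\rho^*(\epsilon)$ be the supremum of $\hat\rho$ over all ensembles of design
rate at least $C-\epsilon$ on which BP succeeds. For
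$0<\epsilon<\rho_W\log(1/B)$,
\[
 \frac{\epsilon}{2\log(1/B)}\ \le\ \frac{\epsilon}{\log(1/z)}\ \le\
 \rho^*(\epsilon)\ \le\ \frac{\epsilon}{\log(1/B)} .
\]
\end{corollary}

\begin{proof}
Since $\rho_W\log(1/B)<C$, the last two inequalities follow from
Theorems~\ref{th:ach} and~\ref{th:main}. The first is equivalent to
$C\le1-\log(1+B^2)$. For a binary symmetric channel, with $t=1-B^2$, we have
\[
 \big(1-\log(1+B^2)-C\big)\ln2
 =\sum_{j\ge1}\Big(\frac1{j2^j}-\frac1{2j(2j-1)}\Big)t^j .
\]
The coefficients sum to zero. They are nonnegative for $j\le3$ and negative for
$j\ge4$, so the series is nonnegative on $[0,1]$. Every BMS channel is a mixture
of binary symmetric channels, and $\log(1+B^2)$ is convex on $[0,1]$. This gives
the general case.
\end{proof}

\section{Minimum distance of individual codes}

The average weight spectrum can be dominated by rare interleavers. In this
section we show that a tradeoff persists when the interleavers are fixed.

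We use normal graphs \cite{For}. Each node carries a binary linear constituent
code, and each coordinate of that code is either one of the $N$ transmitted bits
or one half of one of the $m$ edges. Let $\cV$ be the direct sum of the
constituents. For $v\in\cV$, let $|v|$ be its transmitted weight, and let
$\sigma_e(v)$ be the sum of its values on the two halves of edge $e$. Then $v$ is
valid if $\sigma(v)=0$. The design rate is $R=(\dim\cV-m)/N$, and $d_{\min}$ is
the least weight of a nonzero valid configuration.

We call a sequence of graphs \emph{sparse and locally tree-like} if it has $O(N)$
nodes, its constituents have bounded length, and for each fixed $\ell$ only
$o(N)$ edges lie on cycles of length at most $\ell$. Success of BP is defined as
in Section~II. Our plan is to cut a set of edges and to bound the resulting
uncertainty in two ways, from below by the gap to capacity and from above by the
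minimum distance.

Suppose first that the girth exceeds $2T$. Let $X$ be uniform on $\cV$, let $Y$
be its channel output, and put $s=\sigma(X)$. Let $a$ and $\bar a$ be the halves
of an edge $e$. Consider the tree formed by the nodes that can be reached from
the node of $a$ in at most $t-1$ steps without using $e$. Let $O_a^t$ consist of
the channel outputs and the bits of $s$ inside this tree, with $O_a^0$ empty.

A \emph{state} assigns a depth $t_a$ to each half-edge. We consider the sequence
of states that starts with all depths zero and raises them one at a time, in
cyclic order, until all equal $T$. In each state, put
\begin{equation}
 u_e=H\big(X_a\,\big|\,s_e,O_a^{t_a},O_{\bar a}^{t_{\bar a}}\big).
\end{equation}
This quantity is symmetric in $a$ and $\bar a$. By channel symmetry, it is the
conditional entropy of the corresponding BP belief on $e$.

\begin{lemma}\label{lem:graft}
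For each state and each edge set $J$ there is an observation $D$ of $X$, which
includes $Y$ and $(s_e)_{e\notin J}$, with the following properties.
\begin{enumerate}
\item $H(X|D)\ge(R-C)N+\sum_{e\in J}u_e$.
\item Each half of an edge $e\notin J$ can be estimated from $D$ with error
probability at most $u_e/2$. The error events of two edges at distance greater
than $2T+2$ are independent.
\end{enumerate}
\end{lemma}

This lemma is proved in Appendix~\ref{app:graft}.

For a set $S$ of transmitted positions, let $\cV(J,S)$ be the space of
configurations whose transmitted support lies in $S$ and whose syndrome $\sigma$
is supported on $J$. If $d_{\min}>\delta N$ and $|S|\le\delta N$, then $\sigma$
is injective on this space, and so
\begin{equation}\label{eq:inj}
 \dim\cV(J,S)\le|J| .
\end{equation}
Given $0<\lambda\le1$, we call $J$ \emph{quiet} if $\dim\cV(J,S)\le\lambda|S|$
for all $S$ with $|S|\le\delta N$. Subsets of quiet sets are quiet.

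For an edge set $A$, let $\cV_A$ consist of the configurations that vanish on
both halves of every edge outside $A$, and let $\cC_A$ be its subspace of valid
configurations. We say that the graph has \emph{property $(d,\eta)$} if, for
every $A$, the configurations in $\cV_A$ with at most $d$ nonzero coordinates
span a subspace of codimension at most $\eta N$ in $\cV_A$.

\begin{lemma}\label{lem:quiet}
Suppose that $d_{\min}>\delta N$ and that the graph has property $(d,\eta)$ with
$d\ge1$. If $\dim\cC_A>\eta N$, then $A$ contains a quiet set of size
$k=\lfloor\lambda\delta N/(3d)\rfloor$.
\end{lemma}

This lemma is proved in Appendix~\ref{app:quiet}.

\begin{lemma}\label{lem:Z}
Let $d_{\min}>\delta N$, and let $J$ be quiet with $|J|=k\le\lambda\delta N/2$.
Let $\cF$ be the set of configurations of weight at most $\delta N/2$ whose
syndrome is supported on $J$, and put $\Phi(y)=\sum_{v\in\cF}y^{|v|}$. Then, for
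every integer $j\ge0$,
\[
 \log\Phi(16^{-\lambda j})\le2^{-j}k .
\]
\end{lemma}

\begin{proof}
Distinct elements of $\cF$ have distinct syndromes, so $\Phi(1)\le2^k$.

For a set $E$ of transmitted positions, let $\cF_E$ consist of the elements of
$\cF$ with transmitted support in $E$, and let $w$ be their largest weight. If
$w\le\delta N/4$, then $\cF_E$ is a linear space. Its average weight is half the
size of its transmitted support, so that support has at most $2w$ positions.
Quietness gives $|\cF_E|\le4^{\lambda w}$. If $w>\delta N/4$, the same bound
follows from $|\cF_E|\le2^k$. In both cases,
\[
 |\cF_E|^2\le\sum_{v\in\cF_E}16^{\lambda|v|}.
\]
Now put each position in $E$ independently with probability $y\le1$. Taking
expectations and using Jensen's inequality gives
$\Phi(y)^2\le\Phi(16^\lambda y)$. The lemma follows by applying this $j$ times.
\end{proof}

We can now state the bound for individual codes.

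\begin{theorem}\label{th:ind}
Consider a sparse and locally tree-like sequence of graphs with design rates
tending to $C-\epsilon$ and with $d_{\min}>\delta N$, where $0<\delta\le1$.
Suppose that BP succeeds on the BMS channel $W$. Put
$\beta=\min\{1,\log(1/B)\}$ and $x=\beta\delta$. Then
\begin{equation}\label{eq:ind}
 \epsilon\ \ge\ \frac{2^{-16}\,x^2}{d\,\log^2(2/x)}
\end{equation}
in each of the following cases.
\begin{enumerate}
\item All constituents have length at most $d$, where $d\ge2$.
\item All constituents are repetition codes, parity checks, or accumulator
sections, and $d=3$.
\item The constituents have total length at most $\Delta N$, each has a trellis
with one coordinate per section and at most $2^\mu$ states, and
$d=8(\mu+1)\Delta/x$.
\end{enumerate}
\end{theorem}

In case 2), \eqref{eq:ind} gives $\delta=O(\sqrt\epsilon\log(1/\epsilon))$ as
$\epsilon\to0$, with a constant that depends only on $W$.

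\begin{proof}
\emph{Reductions.} Case 2) reduces to case 1) by replacing each node with a tree
of repetition and parity nodes of length at most three. This preserves the valid
configurations, the design rate, and the success of BP. By moving each
transmitted bit to a pendant repetition node of length two, we may also assume
that it is a copy of an edge variable.

Put $\eta=x/8$. Property $(d,\eta)$ is immediate in case 1). In case 3), every
shortened constituent has a minimal-span basis in which at most $\mu+1$ spans
cover any coordinate \cite{McE}. Hence at most $(\mu+1)\Delta N/d=\eta N$ basis
words have more than $d$ nonzero coordinates, and the property holds again.

The cutoff rate bound and concavity give $C\ge1-\log(1+2^{-\beta})\ge0.4\beta$.
If $C-\epsilon\le x/4$, then $\epsilon\ge0.15\beta$ and \eqref{eq:ind} holds. We
may therefore assume that $R>\eta$.

Put $\Lambda=\log(2/x)\ge1$ and
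\[
 \tau=\frac{x}{256\Lambda},\qquad j=\Big\lceil\log\frac8\tau\Big\rceil,\qquad
 \lambda=\frac{\beta}{4j},\qquad k=\Big\lfloor\frac{\lambda\delta N}{3d}\Big\rfloor .
\]
Then $h(\tau)\le\tau\log(e/\tau)\le x/16$, $j\le12\Lambda$, and $k\le xN/8$.

Fix $T$ so large that, for large $N$, the depth-$T$ BP beliefs on the pendant
edges have average conditional entropy less than $\tau\eta/2$. For every edge on
a cycle of length at most $2T$, force both halves to zero and delete the edge.
This affects $o(N)$ beliefs and changes $R$ by $o(1)$. It preserves the distance
bound and property $(d,\eta)$. We may thus assume that the girth exceeds $2T$.

\emph{Choice of the cut.} In each state, let $A=\{e:u_e\ge\tau\}$. In the first
state, $u_e=1$ unless one half of $e$ vanishes on all of $\cV$. Hence $\cC_A$
contains every valid configuration, and $\dim\cC_A\ge RN>\eta N$. In the last
state, $A$ contains at most $\eta N$ pendant edges. A valid configuration is
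determined by its transmitted bits, so then $\dim\cC_A\le\eta N$. At most one
edge leaves $A$ at each step. There is therefore a state with
\[
 \eta N<\dim\cC_A\le\eta N+1 .
\]
Fix this state. By Lemma~\ref{lem:quiet}, choose a quiet set $J\subseteq A$ of
size $k$. Lemma~\ref{lem:graft} gives an observation $D$ with
\begin{equation}\label{eq:lower}
 H(X|D)\ge\tau k-\epsilon N-o(N).
\end{equation}

\emph{Two posterior samples are close.} Let $p$ be the posterior distribution of
$X$ given $D$. Let $X'$ be a second sample from $p$, and put $V=X+X'$. Since $D$
includes $Y$, the data processing inequality for the Bhattacharyya coefficient
gives, for each fixed $v\in\cV$,
\begin{equation}\label{eq:bh}
 \Pr(V=v)\le E\sum_{w\in\cV}\sqrt{p(w)p(w+v)}
 =E\sqrt{\frac{p(X+v)}{p(X)}}\le2^{-\beta|v|}.
\end{equation}

The word $V$ lies in the space $\mathcal U$ of configurations with syndrome
supported on $J$, which has dimension at most $N+k\le2N$. We can therefore select
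at most $2N$ half-edges outside $A$ whose common kernel in $\mathcal U$ is
$\mathcal U\cap\cV_A$. This kernel has dimension at most $\eta N+1+k$.

Each selected half-edge has an estimate with error probability less than
$\tau/2$. By Lemma~\ref{lem:graft}, the number of errors has variance $O(N)$.
The pairs $(X,D)$ and $(X',D)$ have the same law. Hence, with probability
$1-o(1)$, the word $V$ has at most $2\tau N+o(N)$ ones on the selected
half-edges. The number of elements of $\mathcal U$ with this property is at most
\[
 2^{2Nh(\tau)+\eta N+k+o(N)}\le2^{3xN/8+o(N)} .
\]
By \eqref{eq:bh}, each of them with weight above $\delta N/2$ has probability at
most $2^{-xN/2}$. Consequently $\Pr(V\in\cF)=1-o(1)$, with $\cF$ as in
Lemma~\ref{lem:Z}.

\emph{Upper bound on the entropy.} Put
\[
 \Gamma=\sum_{v\in\cF}\sqrt{p(X+v)/p(X)}\ \ge1 .
\]
By \eqref{eq:bh} and Lemma~\ref{lem:Z}, we have
$\log E\,\Gamma\le\log\Phi(2^{-\beta})\le\tau k/8$.

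With probability $1-o(1)$ we have $\sum_{v\in\cF}p(X+v)\ge1/2$, and then
$1/p(X)\le2\Gamma^2$. An event of probability $q$ contributes at most
$q\dim\cV+1$ to the expectation of $\log(1/p(X))$. Hence
\[
 H(X|D)\le1+2\log E\,\Gamma+o(N)\le\frac{\tau k}4+o(N).
\]
Comparing this with \eqref{eq:lower} and letting $N\to\infty$ gives
\[
 \epsilon\ge\frac{3\tau}4\cdot\frac{\lambda\delta}{3d}=\frac{\tau x}{16jd}
 \ge\frac{x^2}{49152\,d\,\Lambda^2},
\]
which implies \eqref{eq:ind}.
\end{proof}

\section{Concluding remarks}

For uniformly interleaved ensembles under BP decoding, the best growth rate
coefficient at a small gap $\epsilon$ to capacity lies between
$\epsilon/(2\log(1/B))$ and $\epsilon/\log(1/B)$ on every BMS channel. The search
proposed in \cite{KZKC} can thus produce linear distance growth together with a
threshold near capacity, but it cannot retain the nearly GVB coefficients of RMA
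codes. For the constituents covered by Theorem~\ref{th:ind}, the relative
distance must also vanish with the gap when the interleavers are designed, as
long as the graph is locally tree-like.

Several questions remain open. We have not proved the linear bound for the true
distance of individual codes, where Theorem~\ref{th:ind} gives only a polynomial
relation with a small constant. We have not determined the best constant within
the remaining factor of two. Finally, our results concern the design rate and
the density evolution order of limits. They do not limit graphs with a linear
number of redundant checks in terms of their true rate, nor decoders whose number
of iterations grows with the block length.

\appendices

\section{Proof of Lemma~\ref{lem:graft}}
\label{app:graft}

For each half $a$ of an edge $e\in J$, take an independent copy
$(\tilde X,\tilde Y)$ of $(X,Y)$, and define
\[
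 G_a^t=\big(X_a+\tilde X_{\bar a},\ \tilde O_{\bar a}^t\big).
\]
Given $X_a$, the sequence $(G_a^t)_t$ has the same law as
$(s_e,O_{\bar a}^t)_t$. It amounts to attaching at $a$ a fresh copy of the tree
behind $\bar a$. In any state, define
\[
 D=\big(Y,\ (s_e)_{e\notin J},\ (G_a^{t_{\bar a}})_a\big).
\]

For every half-edge $a$, the data $D$ determine an observation $\hat O_a$ that
has the same joint law with $X_a$ as $O_a^{t_a}$. To construct it, walk outward
from the node of $a$. On first meeting an edge of $J$ along a branch, continue in
the copy attached to the near half of that edge. The depth needed in this copy is
at most $t_a-1$. It is available because any two depths in a state differ by at
most one. By the girth assumption, different branches use different nodes and
different copies, and none of them uses a copy attached to $a$ or $\bar a$.

For $e\notin J$, estimate $X_a$ optimally from
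$(s_e,\hat O_a,\hat O_{\bar a})$. The conditional entropy is $u_e$. Since
$h(q)\ge2q$ for $q\le1/2$, the error probability is at most $u_e/2$. The error
event depends only on nodes within distance $T$ of $e$ and on the copies
attached to them. This proves 2).

To prove 1), we reveal $D$ in stages. The data $Y$ and $(s_e)_{e\notin J}$ carry
at most $CN+m-|J|$ bits of information about $X$.

Next reveal $G_a^0$ and $G_{\bar a}^0$ for each $e\in J$. Each of $X_a$ and
$X_{\bar a}$ is either uniform or identically zero. If both are uniform, these
observations carry no information, and initially $u_e=1$. Otherwise they carry
at most one bit, and $u_e=0$. In either case they carry at most $1-u_e$ bits,
with $u_e$ evaluated in the first state.

Now follow the sequence of states. Suppose that a step extends $G_a^t$ to
$G_a^{t+1}$, and let $D$ denote the data before this step. These data determine
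$G_a^t$ and $\hat O_a$. Given $(X_a,G_a^t)$, the extension is independent of
$(X,D)$. Therefore
\[
 I(X;G_a^{t+1}|D)\le I\big(X,D;G_a^{t+1}\,\big|\,G_a^t,\hat O_a\big)
 =I\big(X_a;G_a^{t+1}\,\big|\,G_a^t,\hat O_a\big).
\]
The last expression is exactly the decrease of $u_e$ in this step.

These decreases telescope. Thus the two copies attached to $e$ contribute at
most $1-u_e$ bits in total, with $u_e$ evaluated in the current state. It follows
that
\[
 I(X;D)\le CN+m-\sum_{e\in J}u_e .
\]
Since $H(X)=\dim\cV=RN+m$, this proves 1).

\section{Proof of Lemma~\ref{lem:quiet}}
\label{app:quiet}

The empty set is quiet by \eqref{eq:inj}. Let $J$ be a maximal quiet subset of
$A$, and suppose that $|J|<k$.

For each $e\in A\setminus J$ there is a set $S_e$ with $|S_e|\le\delta N$ and
\[
 \dim\cV(J\cup\{e\},S_e)>\lambda|S_e|\ge\dim\cV(J,S_e).
\]
By \eqref{eq:inj}, $|S_e|\le k/\lambda$. We can also choose
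$v_e\in\cV(J\cup\{e\},S_e)$ with $\sigma_e(v_e)=1$.

For $O\subseteq A\setminus J$, put $S_O=\bigcup_{e\in O}S_e$. We claim that,
whenever $|O|\le dk$,
\begin{equation}\label{eq:union}
 \lambda|S_O|\le\dim\cV(J\cup O,S_O)\le|J|+|O| .
\end{equation}
This holds for $O=\emptyset$. Suppose that it holds for $O$, and add an edge $e$.
Then $|S_O\cup S_e|\le(d+2)k/\lambda\le\delta N$, so \eqref{eq:inj} gives the
second inequality for $O\cup\{e\}$. The spaces $\cV(J\cup O,S_O)$ and
$\cV(J\cup\{e\},S_e)$ intersect in $\cV(J,S_O\cap S_e)$, which has dimension at
most $\lambda|S_O\cap S_e|$ because $J$ is quiet. Their sum thus has dimension at
least $\lambda|S_O\cup S_e|$. This gives the first inequality and completes the
induction.

Define a linear map on $\cV_A$ by
\[
 P(v)=v+\sum_{e\in A\setminus J}\sigma_e(v)\,v_e .
\]
The syndrome of $P(v)$ is supported on $J$, and $P$ fixes every valid
configuration. Let $\mathcal L$ be the span of the configurations in $\cV_A$ with
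at most $d$ nonzero coordinates. Its codimension is at most
$\eta N<\dim\cC_A$. Hence $\mathcal L$ contains a nonzero valid configuration,
and so does $P(\mathcal L)$.

Choose $\min\{k,\dim P(\mathcal L)\}$ of these spanning configurations with
linearly independent images under $P$, and let $\mathcal L'$ be the span of the
images. If $\dim\mathcal L'=k$, then $\mathcal L'$ contains a nonzero valid
configuration, because $|J|<k$. Otherwise $\mathcal L'=P(\mathcal L)$, and the
same conclusion holds.

The chosen configurations involve at most $dk$ edges and at most $dk$
transmitted positions. By \eqref{eq:union}, the transmitted support of
$\mathcal L'$ has size at most
\[
 dk+\frac{(d+1)k}{\lambda}\le\frac{3dk}{\lambda}\le\delta N .
\]
This contradicts $d_{\min}>\delta N$. Hence $|J|\ge k$, and any $k$ edges of $J$
form the required set.

\end{document}
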